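# On the price of sharing information across labels in sparse multi-label classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $N$ observations have about $K$ active labels among $L$, a label is seen about $m=NK/L$ times. If $m$ is bounded, no method approaches the Bayes risk, and the question becomes how much a rare label can gain from the others. We answer it for the sparse weighted Hamming loss and linear regression functions of bounded relative norm. The dimension, the label frequencies and the relations between the classifiers of different labels are arbitrary. The benchmark is an oracle that knows the distribution up to the names of the labels and treats each label from its own examples. The minimax regret is $KN^{-1/4+o(1)}$ when $m=o(\log^2N)$, which is the price of learning a single classifier. It is of order $Km^{-1/4}$ when $m\ge C\log^2N$, and one-versus-all is then optimal. In the first regime, one polynomial-time estimator attains the minimax risk of every submodel that is invariant under relabelling, with leading constant one and the same remainder. It fits a mixture of $\sqrt N$ random complex-valued linear predictors and applies Robbins' formula.

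## 1 Introduction

In extreme multi-label classification, each observation carries a few labels from a very long list. If $N$ observations have at most $K$ active labels among $L$, an average label is seen at most $m=NK/L$ times. When $m$ is small, Binary Relevance (BR), which trains one classifier per label, has almost no data for each of them. Many methods therefore tie the labels together, for instance through a low-rank constraint [Yu et al., 2014].

Chzhen et al. [2017] introduced the sparse weighted Hamming loss for this setting. They sought guarantees that are linear in $K$ and remain useful when $L$ is comparable with $N$. Their bound for linear predictors contains $\sqrt{K/N}$ times a nuclear norm. A matrix with $L$ unit columns has nuclear norm at least $\sqrt L$, so for such predictors this term is at least $K/\sqrt m$. Later results meet the same obstacle. Bounds with a mild explicit dependence on $L$ [Reeve and Kabán, 2020] and optimal multiclass bounds [Pabbaraju, 2026] involve a complexity that grows with $L$ when each label has its own parameters. Bounds for a single rare label are driven by its number of positives [Aghbalou et al., 2023].

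The obstacle is real: in the model below, the minimax excess risk is of order $Km^{-1/4}$. We show that the goal of Chzhen et al. can nevertheless be reached if one compares with the best *learning procedure*. Our results are the following.

- For $m=o(\log^2N)$, a polynomial-time estimator is within $KN^{-1/4+o(1)}$ of BR run with the best base learner for the unknown distribution. This holds in every dimension, and the exponent is optimal. In fixed dimension the optimal rate is $KN^{-1/2+o(1)}$.
- If the labels are conditionally independent, the same estimator competes with every procedure that ignores the names of the labels. It therefore adapts at once to low rank, shared sparsity, clusters and any other structure that is invariant under relabelling.
- There is a threshold at $m\asymp\log^2N$. The minimax regret jumps there from a power of $1/N$ to $K/\sqrt{\log N}$, and beyond it BR is minimax optimal.

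The benchmark comes from compound decision theory [Robbins, 1951, Hannan and Robbins, 1955, Greenshtein and Ritov, 2009]. Without features, it underlies competitive distribution estimation [Orlitsky and Suresh, 2015, Valiant and Valiant, 2016, Han et al., 2025]. For multivariate parameters and an arbitrary prior, the regret bounds of Saha and Guntuboyina [2020] and Jana et al. [2023] are exponential in the dimension. In meta-learning, Yang et al. [2013] estimate a prior consistently from few examples per task, and quantitative results are known for prescribed structures [Kong et al., 2020, Aliakbarpour et al., 2024]. We know of no earlier dimension-free polynomial rate for an arbitrary collection of classifiers, and the threshold appears to be new.

The main new tool is Lemma 2. It represents the likelihoods of all rare labels through a single distribution of complex parameters. Imaginary Gaussian noise was used by Stefanski [1989] to remove bias, and our sampling step is the random features argument of Rahimi and Recht [2008]. We also use the formula of Robbins [1956], online gradient descent [Zinkevich, 2003], and the permanent and entropy arguments of Han and Niles-Weed [2024] and Han et al. [2025].

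Section 2 gives the framework, Section 3 the main results and Section 4 the estimator. The proofs are in the Appendix.

## 2 Framework and Notation

Let $(X_i,Y_i)_{i\le N}$ be i.i.d. copies of $(X,Y)\sim\mathbb P$, where $X$ lies in the Euclidean unit ball of $\mathbb R^D$ and $Y\in\{0,1\}^L$. We write $\eta^l(x)=\mathbb P(Y^l=1\mid X=x)$, $\boldsymbol X$ for the design matrix, and $y^l=(Y_i^l)_{i\le N}$ for the *column* of label $l$. The number of ones in a binary vector $y$ is $|y|$, and $e_i$ is a canonical basis vector. Throughout,
$$1\le K\le N,\qquad 4K\le L\le KN,\qquad m=NK/L\ge1 .$$

We use the weights $p_0=2K/L$ and $p_1=1-p_0$ of Chzhen et al. [2017]. A false positive costs $p_0$ and a false negative costs $p_1$. The risk of a classifier $f$ with values in $\{0,1\}^L$ is then
$$\mathcal R(f)=p_1\mathbb E|Y|-\mathcal S(f),\qquad \mathcal S(f)=\sum_{l=1}^L\int f^l(x)\big(\eta^l(x)-p_0\big)\,d\mathbb P_X(x).$$
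We call $\mathcal S(f)$ the score of $f$. The Bayes rule thresholds $\eta^l$ at $p_0$, and its risk is $\mathcal R^*$.

**Assumption 1** (Label sparsity). One of the following holds.

(a) $|Y|\le K$ almost surely.

(b) The labels are independent given $X$, and $\sum_l\eta^l(X)\le K$ almost surely.

Case (a) is the assumption of Chzhen et al. and allows any dependence between labels. In both cases, scores lie in $[-2K,K]$.

**Assumption 2** (Linear model). For every $l$ there is $W^l\in\mathbb R^D$ such that, almost surely,
$$\eta^l(X)=\langle W^l,X\rangle\ge\|W^l\|/R .$$

The number $R\ge4$ is fixed and known. The positive constants $c,C$ depend only on $R$ and may change from line to line.

**Definition 1** (Procedures). A *BR procedure* has the form $\hat f^l=A(\boldsymbol X,y^l)$, with the same base learner $A$ for all labels. A procedure is *symmetric* if permuting the labels of the sample permutes its output in the same way, in distribution.

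**Definition 2** (Regret). The oracle risk $\mathcal R^{\rm or}(\mathbb P)$ is the smallest expected risk under $\mathbb P$ of a BR procedure. The regret of a procedure $\hat f$ is $\mathbb E\mathcal R(\hat f)-\mathcal R^{\rm or}(\mathbb P)$.

### 2.1 Motivation and examples

Assumption 2 is unchanged when a vector $W^l$ is rescaled, so it does not restrict the label frequencies. It imposes no relation between different labels.

**Example 1.** The model $\eta^l(x)=a_l(1+\langle w_l,x\rangle)$ with $\|w_l\|\le1/2$ satisfies Assumption 2 with $R=4$ and features $(1,x)/\sqrt2$. Our estimators can be computed in the span of the design, so the dimension-free results also hold in a separable Hilbert space. With the kernel $e^{\langle x,x'\rangle-1}$, they cover $\eta^l(x)=a_le^{\langle w_l,x\rangle}$ for bounded $\|w_l\|$.

The Bayes risk is out of reach when $m$ is bounded.

**Proposition 1.** *Under Assumptions 1 and 2, a fixed BR procedure satisfies $\mathbb E\mathcal R(\hat f)-\mathcal R^*\le CKm^{-1/4}$. If $D>\lceil8\sqrt m\rceil$, every procedure has excess risk at least $cKm^{-1/4}$ for some distribution satisfying Assumptions 1(a) and 2.*

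*Proof.* See Appendix A.4. □

The oracle has an explicit form. For $z\in\mathbb C^N$ and $y\in\{0,1\}^N$, put
$$Q_z(y)=\prod_i z_i^{y_i}(1-z_i)^{1-y_i}.$$
Given the design, $y^l$ has law $Q_l=Q_{\boldsymbol XW^l}$. The oracle declares a label with column $y$ active at $x$ when $\sum_lQ_l(y)(\eta^l(x)-p_0)\ge0$. In other words, it uses the true list $W^1,\dots,W^L$ as a prior, and profits from whatever structure this list has.

## 3 Regret Bounds

### 3.1 Minimax regret

Set
$$\varepsilon_N=N^{-1/4}\exp\big(C\sqrt{m+\log N}\big).$$

**Theorem 1.** *Let $m\le\log^2N$. There is a randomized procedure $\hat f$, using a number of arithmetic operations polynomial in $N$ and $D$, such that under Assumptions 1 and 2*
$$\mathbb E\mathcal R(\hat f)\le\mathcal R^{\rm or}(\mathbb P)+K\varepsilon_N .$$

*Proof.* See Section 4 and Appendix A.2. □

Let $\mathfrak M=\sup_D\inf_{\hat f}\sup_{\mathbb P}\{\mathbb E\mathcal R(\hat f)-\mathcal R^{\rm or}(\mathbb P)\}$, where $\hat f$ is any procedure and $\mathbb P$ satisfies Assumptions 1 and 2.

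**Theorem 2.** *For all $N,K,L$ as in Section 2,*
$$cKN^{-1/4}\le\mathfrak M\le K\min\{\varepsilon_N,\;Cm^{-1/4}\}.$$
*If $m\ge C\log^2N$, then $\mathfrak M\ge cKm^{-1/4}$. For every $m$, each fixed BR procedure has worst-case regret at least $cKm^{-1/4}$. All lower bounds hold under Assumption 1(a).*

*Proof.* See Appendix A.4. □

Table 1 summarizes the result. The lower bound $cKN^{-1/4}$ holds even when all nonzero $W^l$ are equal. In the first regime, learning how to use $L$ arbitrary classifiers thus costs about as much as learning one. For large $N$, the largest value of $\mathfrak M$ over $L$ is of order $K/\sqrt{\log N}$.

| Positives per label | Best fixed BR procedure | Best procedure |
|---|---|---|
| $m=o(\log^2N)$ | $Km^{-1/4}$ | $KN^{-1/4+o(1)}$ |
| $m\ge C\log^2N$ | $Km^{-1/4}$ | $Km^{-1/4}$ |

Table 1: Order of the worst-case regret.

The threshold can be understood as follows. A column with $m$ positives carries at most of order $\sqrt m$ nats about its parameter, in any dimension. Once this exceeds $\log N$, the oracle can recognize an individual label in its list, which no learner can imitate.

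### 3.2 Comparison with all procedures

For a permutation $\pi$ of the labels, let $\mathbb P_\pi$ have marginal $\mathbb P_X$, regression functions $\eta^{\pi(l)}$ and conditionally independent labels.

**Theorem 3.** *Under the assumptions of Theorem 1, the same procedure satisfies*
$$\mathbb E_{\mathbb P}\mathcal R_{\mathbb P}(\hat f)\le\inf_{\hat g}\max_\pi\mathbb E_{\mathbb P_\pi}\mathcal R_{\mathbb P_\pi}(\hat g)+K\varepsilon_N,$$
*where the infimum is over all procedures. In particular, under Assumption 1(b), $\hat f$ is within $K\varepsilon_N$ of every symmetric procedure, even one designed with knowledge of $\mathbb P$.*

*Proof.* See Appendix A.3. □

**Corollary 1** (Sharp adaptation). *Let $m\le\log^2N$, and let $\mathcal W$ be any set of matrices $[W^1,\dots,W^L]$ that is invariant under permutations of the columns. Let $\mathcal P$ consist of the distributions satisfying Assumptions 1 and 2 with matrix in $\mathcal W$. Then*
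$$\sup_{\mathcal P}\{\mathbb E\mathcal R(\hat f)-\mathcal R^*\}\le\inf_{\hat g}\sup_{\mathcal P}\{\mathbb E\mathcal R(\hat g)-\mathcal R^*\}+K\varepsilon_N .$$

*Proof.* If $\mathbb P\in\mathcal P$, every $\mathbb P_\pi$ belongs to $\mathcal P$ and has the same Bayes risk. Apply Theorem 3. □

The procedure does not depend on $\mathcal W$. For bounded $m$, Proposition 1 shows that the minimax excess risk can be of order $K$ even at bounded rank. Methods then differ through their leading constant, and Corollary 1 gives the optimal one.

**Remark 1.** The last sentence of Theorem 3 can fail under Assumption 1(a), because co-occurrences may reveal the identity of a label. Appendix A.4 gives an example.

## 4 Linear prediction approach

In this section and in Appendices A.1–A.3, we assume $m\le\log^2N$ and set
$$\Lambda=\lceil12R(m+\log N)\rceil,\qquad r=2R\Lambda/N,\qquad\mathcal Y=\{y\in\{0,1\}^N:|y|\le\Lambda\}.$$
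We may assume $r\le1/8$, since the upper bounds are trivial for bounded $N$. The letter $B$ denotes a quantity $\exp(C\sqrt{m+\log N})$ and may change from line to line. It absorbs powers of $\Lambda$. Note that $B\le N^C$ and $rL\le BK$.

For a positive probability $q$ on $\{0,1\}^N$, let $\|g\|_q^2=\sum_{y\in\mathcal Y}g(y)^2/q(y)$. Then $\sum_{y\in\mathcal Y}|g(y)|\le\|g\|_q$. Functions on $\mathcal Y$ are extended by zero.

### 4.1 The likelihoods of rare labels

Call $W$ *admissible* if $\|W\|\le r$ and $\langle W,X_i\rangle\ge\|W\|/R$ for all $i$. Below, $\boldsymbol XW+1/N$ means that $1/N$ is added to each coordinate.

**Lemma 1** (Envelope). Consider a design with $N$ or $2N$ rows, and let $k\ge\Lambda$. There is a positive probability $q_0$ on binary columns such that, for all admissible $W$ and all $|y|\le k$,
$$Q_{\boldsymbol XW}(y)\le e^4Q_{\boldsymbol XW+1/N}(y)\le e^{C\sqrt k}q_0(y).$$
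It can be evaluated and sampled in polynomial time.

Unless stated otherwise, $q_0$ refers to $N$ rows and $k=\Lambda$. Put $a(z)=\sum_y|Q_z(y)|=\prod_i(|z_i|+|1-z_i|)$.

**Lemma 2** (Complex representation). Given the design, one can sample in polynomial time a random vector $z\in\mathbb C^N$ with the following property. For every admissible $W$, there is a random variable $\omega_W\ge0$ on the same probability space such that
$$\mathbb E[\omega_WQ_z]=Q_{\boldsymbol XW},\qquad\mathbb E\big[\omega_W^2\big(\|Q_z\|_{q_0}^2+a(z)^2\big)\big]\le B .$$

*Proof.* See Appendix A.1 for both lemmas. □

The law of $z$ does not depend on $W$. Hence $n$ draws approximate any given mixture of likelihoods within $B/\sqrt n$, whatever the dimension.

### 4.2 The estimator

Let $T=\{l:\|W^l\|\le r\}$ be the unknown set of rare labels, and put
$$\mu=\sum_{l\in T}Q_l,\qquad v_y=\frac1{\mu(y)}\sum_{l\in T}Q_l(y)W^l,$$
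with $v_y=0$ if $\mu(y)=0$. For a function $g$ on columns, let $g_i(y)=g(y+e_i)$ if $y_i=0$, and $g_i(y)=0$ otherwise. Robbins' formula reads $\mu_i(y)\approx\mu(y)\langle v_y,X_i\rangle$, so it suffices to estimate $\mu$.

A *dictionary of size $n$* consists of three objects, built from the design and auxiliary randomness only:

- a probability $q\ge q_0/2$;
- a compact convex set $\mathcal C$ of functions on $\mathcal Y$, whose span has dimension at most $n$;
- a $1$-net $\mathcal N$ of $\mathcal C$ for $\|\cdot\|_q$, with $\log|\mathcal N|\le Cn\log N$.

Given a dictionary, the estimator has three steps.

1. Let $\bar\mu$ minimize $\|g\|_q^2-2\sum_{l=1}^Lg(y^l)/q(y^l)$ over $\mathcal C$. Find $\tilde\mu\in\mathcal N$ with $\|\tilde\mu-\bar\mu\|_q\le3$. This step may fail with probability $1/N$.
2. For a column with $|y|<\Lambda$, let $\hat v_y$ minimize
$$J_y(v)=\frac1N\sum_{i=1}^N\big|\tilde\mu(y)\langle v,X_i\rangle-\tilde\mu_i(y)\big|$$
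over $\|v\|\le r$, up to an error $r|\tilde\mu(y)|/\sqrt N$, by a fixed deterministic algorithm.
3. Set $\hat f^l(x)=\mathbb 1\{\langle\hat v_{y^l},x\rangle\ge p_0\}$ if $|y^l|<\Lambda$, and $\hat f^l\equiv1$ otherwise.

Define
$$V_T=\sum_y\mu(y)\int(\langle v_y,x\rangle-p_0)_+\,d\mathbb P_X(x),\qquad V=\mathbb EV_T+\sum_{l\notin T}\mathbb E[\eta^l(X)-p_0].$$
Labels outside $T$ have $\eta^l>p_0$ almost surely. Thus every BR procedure has expected score at most $V$, and the regret of $\hat f$ is at most $V-\mathbb E\mathcal S(\hat f)$.

**Proposition 2.** *Under Assumptions 1 and 2, for any dictionary of size $n\ge1$,*
$$V-\mathbb E\mathcal S(\hat f)\le BK\Big(\sqrt{n/N}+\mathbb E\min\big\{1,\operatorname{dist}_q(\mu,\mathcal C)/L\big\}\Big).$$

Theorem 1 follows by taking $n=\lceil\sqrt N\rceil$ draws from Lemma 2. In small dimension, a polynomial dictionary recovers the rate $K/\sqrt N$ sought by Chzhen et al. [2017], up to a factor $N^{o(1)}$.

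**Theorem 4.** *Under the assumptions of Theorem 1, some procedure has regret at most $BK(\Lambda+1)^{D/2}/\sqrt N$. For fixed $D\ge2$ and $m=o(\log^2N)$, the minimax regret in dimension $D$ is $KN^{-1/2+o(1)}$.*

*Proof.* See Appendix A.2 for Proposition 2 and the upper bound, and Appendix A.4 for the lower bound. □

## 5 Conclusion

Under output sparsity, the best base learner for a collection of rare labels can itself be learned, at a cost that is linear in $K$ and free of the dimension. This holds while labels have $o(\log^2N)$ positives on average and fails at $C\log^2N$.

Our results require a well-specified model with bounded $R$, and they locate the threshold only up to a constant factor. The constants and the running time have not been optimized for practical use. It remains open whether the factor $\exp(C\sqrt{\log N})$ is needed for bounded $m$, and how much of the information in co-occurrences can be learned.

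## A Appendix

We use the Chernoff, Hoeffding, McDiarmid, Efron–Stein and contraction inequalities as given in Boucheron et al. [2013]. In particular, a sum $S$ of independent Bernoulli variables satisfies
$$\mathbb P(S\ge t)\le2^{-t}\ \text{ for }t\ge6\,\mathbb ES,\qquad\mathbb P(S\le\mathbb ES/2)\le e^{-\mathbb ES/8}.\tag{1}$$

### A.1 Envelope and complex representation

Let $\mathcal L=\{1,2,4,\dots\}\cap[1,2Nr]$. The *scale* of an admissible $W$ is the least $\lambda\in\mathcal L$ with $N\|W\|\le\lambda$. Put $u_i(W)=\langle W,X_i\rangle+1/N$. Treating $\lambda=1$ and $\lambda\ge2$ separately gives
$$b_\lambda:=\frac{\lambda}{2RN}\le u_i(W)\le\frac{2\lambda}N\le\frac12 .\tag{2}$$

*Proof of Lemma 1.* The first inequality holds because the ratio of the two likelihoods is at most $(1+2/N)^{2N}$.

Fix $\lambda$. For $u\le1/2$, let $\ell_0(u)=-\log(1-\max\{u,b_\lambda\})$. Let $\ell_1(u)=-\log u$ for $u\ge b_\lambda$, extended by its tangent to the left of $b_\lambda$. These functions are convex, with Lipschitz constants $2$ and $1/b_\lambda$. On outcome $j$, the forecast $\max\{u,b_\lambda\}$ has logarithmic loss at most $\ell_j(u)$, with equality if $u\ge b_\lambda$.

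Run projected online gradient descent from zero on the ball of radius $\lambda/N$, with losses $W\mapsto\ell_{y_i}(u_i(W))$ and step $\gamma=(\lambda/N)^2/\sqrt k$. Its regret against $W$ is at most $\|W\|^2/(2\gamma)$ plus $\gamma/2$ times the sum of the squared gradient norms [Zinkevich, 2003]. For $|y|\le k$, this is at most
$$\frac{\sqrt k}2+\frac\gamma2\Big(\frac k{b_\lambda^2}+8N\Big)\le C\sqrt k,$$
since $\lambda\le4Rk$ and $\lambda\le N/4$.

The $i$th forecast depends only on $y_1,\dots,y_{i-1}$, so the forecasts define a positive probability $q_\lambda$. By (2), $Q_{u(W)}(y)\le e^{C\sqrt k}q_\lambda(y)$ for every admissible $W$ of scale $\lambda$. Let $q_0$ be the average of the $q_\lambda$, and use $|\mathcal L|\le e^{C\sqrt k}$. □

*Proof of Lemma 2.* Fix $\lambda\in\mathcal L$. Let $\Sigma=\boldsymbol X^\top\boldsymbol X/N$, so that $\operatorname{Tr}\Sigma\le1$, and put
$$\sigma^2=\frac{\lambda^{3/2}}{64RN^2},\qquad\Gamma=\sigma^2\big(I+\sqrt\lambda\,\Sigma\big)^{-1}.$$
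Draw independent vectors $G\sim\mathsf N(0,\sigma^2I)$ and $G'\sim\mathsf N(0,\Gamma)$, and set $z=\boldsymbol X(G+\mathrm iG')$.

For an admissible $W$ of scale $\lambda$, let $\omega$ be the density of $\mathsf N(W,\Gamma)$ with respect to $\mathsf N(0,\sigma^2I)$, evaluated at $G$. Write $\mathbb E_W[\,\cdot\,]=\mathbb E[\omega\,\cdot\,]$. Under $\mathbb E_W$, the vectors $\xi=G-W$ and $G'$ are independent with law $\mathsf N(0,\Gamma)$.

*Unbiasedness.* Under $\mathbb E_W$, the law of $\zeta=\xi+\mathrm iG'$ is invariant under multiplication by complex numbers of modulus one. Every homogeneous polynomial in $\zeta$ of positive degree therefore has mean zero. Since $Q_z(y)=Q_{\boldsymbol XW+\boldsymbol X\zeta}(y)$ is a polynomial in $\zeta$, we get $\mathbb E_WQ_z=Q_{\boldsymbol XW}$.

*The weight.* We have $\Gamma\preceq\sigma^2I$ and $\det(I+\sqrt\lambda\Sigma)\le e^{\sqrt\lambda}$. Hence
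$$\omega\le\exp\Big(\frac{\sqrt\lambda}2+\frac{\|W\|^2}{2\sigma^2}+\frac{\langle W,\xi\rangle}{\sigma^2}\Big),\qquad\mathbb E_W\omega^2\le\exp\Big(\sqrt\lambda+\frac{3\|W\|^2}{\sigma^2}\Big)\le e^{C\sqrt\lambda}.$$

*The likelihood.* Let $u=u(W)$. We have $z-u=\boldsymbol X\zeta-1/N$, and (2) gives $u_i(1-u_i)\ge\lambda/(4RN)$. Thus
$$\Psi:=\sum_y\frac{|Q_z(y)|^2}{Q_u(y)}=\prod_i\Big(1+\frac{|z_i-u_i|^2}{u_i(1-u_i)}\Big)\le\exp\Big(8R+\frac{8RN}\lambda\|\boldsymbol X\zeta\|^2\Big).$$
The matrix $M=\frac12\sqrt\lambda\Sigma(I+\sqrt\lambda\Sigma)^{-1}$ has eigenvalues in $[0,1/2]$ and trace at most $\sqrt\lambda/2$. Integrating over $\xi$ and $G'$ gives
$$\mathbb E_W\Psi^2\le e^{16R}\det(I-M)^{-1}\le e^{16R+\sqrt\lambda}.$$
By Cauchy–Schwarz, $\mathbb E[\omega^2\Psi]=\mathbb E_W[\omega\Psi]\le B$. Moreover $a(z)^2\le\Psi$, and $\|Q_z\|_{q_0}^2\le B\Psi$ by Lemma 1.

Finally, draw $\lambda$ uniformly from $\mathcal L$. Take $\omega_W=|\mathcal L|\,\omega$ if $\lambda$ is the scale of $W$, and $\omega_W=0$ otherwise. □

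### A.2 Upper bounds

*Proof of Proposition 2.* We condition on the design and the dictionary until the last step. The rows $Y_i$ remain independent.

*Frequent labels.* If $l\notin T$, then $|y^l|$ has mean at least $2\Lambda$. By (1) and $L\le N^2$, no such label has its column in $\mathcal Y$, except with probability $1/N$. Let $\Omega$ be the event that this holds and Step 1 succeeds. On $\Omega$, labels outside $T$ are declared active everywhere and do not affect $\bar\mu$.

*Estimation of $\mu$.* Let $h$ vanish outside $\mathcal Y$, and put $Z=\sum_{l\in T}h(y^l)$. We claim that
$$\operatorname{Var}Z\le CK\Lambda\sum_y\mu(y)h(y)^2.\tag{3}$$
Under Assumption 1(b), this follows from the independence of the columns. Under Assumption 1(a), let $Z_i$ be obtained by setting row $i$ to zero. At most $K$ columns change, so
$$(Z-Z_i)^2\le2K\sum_{l\in T:\,Y_i^l=1}\big(h(y^l)^2+h(y^l-e_i)^2\big).$$
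Now $\sum_iY_i^lh(y^l)^2\le\Lambda h(y^l)^2$. Also $Q_l(y+e_i)\le2rQ_l(y)$ when $y_i=0$, so the second term contributes at most $2r\,\mathbb Eh(y^l)^2$ for each $i$ and $l$. The Efron–Stein inequality $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ proves (3).

Let $(\psi_j)$ be an orthonormal basis of the span of $\mathcal C$, and set
$$\hat g=\sum_j\psi_j\sum_{l\in T}\frac{\psi_j(y^l)}{q(y^l)}.$$
Its mean is the orthogonal projection of $\mu$ on that span. Lemma 1 gives $\mu\le BLq$ on $\mathcal Y$. Applying (3) to each $\psi_j/q$ yields $\mathbb E\|\hat g-\mathbb E\hat g\|_q^2\le BKLn$.

On $\Omega$, the function $\bar\mu$ is the projection of $\hat g$ on $\mathcal C$. Projections are nonexpansive, so
$$\|\tilde\mu-\mu\|_q\le3+\operatorname{dist}_q(\mu,\mathcal C)+\|\hat g-\mathbb E\hat g\|_q.\tag{4}$$

*Robbins' formula.* Fix $g\in\mathcal N$, and run Steps 2 and 3 with $g$ in place of $\tilde\mu$. Let $Z_g$ be the resulting score on the labels of $T$. We bound $V_T-\mathbb EZ_g$ column by column.

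A column with $|y|\ge\Lambda$ contributes $\mu(y)\int(p_0-\langle v_y,x\rangle)_+d\mathbb P_X$. Labels with $\|W^l\|>Rp_0$ have $\eta^l>p_0$, so this is at most $p_0\sum_{l:\|W^l\|\le Rp_0}Q_l(y)$. The labels in this sum have mean count at most $2Rm$. By (1), the total contribution of these columns is at most $2KN^{-3}$.

A column with $|y|<\Lambda$ contributes at most
$$\mu(y)\int|\langle\hat v_y-v_y,x\rangle|\,d\mathbb P_X\le J_y^*(\hat v_y)+2r\mu(y)\Delta,$$
where $J_y^*(v)=\frac{\mu(y)}N\sum_i|\langle v-v_y,X_i\rangle|$ and
$$\Delta=\sup_{\|v\|\le1}\Big\{\int|\langle v,x\rangle|\,d\mathbb P_X-\frac1N\sum_i|\langle v,X_i\rangle|\Big\}.\tag{5}$$
By symmetrization and contraction, the mean of $\Delta$ over the design is at most $2/\sqrt N$.

On the ball of radius $r$, we have $|J_y-J_y^*|\le\delta_y$, where
$$\delta_y=r|g(y)-\mu(y)|+\frac1N\sum_i|g_i(y)-\mu_i(y)|+\frac1N\sum_i|\mu_i(y)-\mu(y)\langle v_y,X_i\rangle|.$$
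Since $J_y^*(v_y)=0$ and $\|v_y\|\le r$, it follows that $J_y^*(\hat v_y)\le2\delta_y+r|g(y)|/\sqrt N$.

Each element of $\mathcal Y$ can be written as $y+e_i$ in at most $\Lambda$ ways. Separating the cases $y_i=0$ and $y_i=1$ gives, for $l\in T$,
$$\sum_y\big|(Q_l)_i(y)-\eta^l(X_i)Q_l(y)\big|=2\eta^l(X_i)^2\le2r^2.$$
Therefore $\sum_{|y|<\Lambda}\delta_y\le2r\|g-\mu\|_q+2Lr^2$. Using $\sum_{\mathcal Y}|g|\le L+\|g-\mu\|_q$ and $rL\le BK$, we obtain
$$V_T-\mathbb EZ_g\le Cr\|g-\mu\|_q+BK\big(\Delta+N^{-1/2}\big).\tag{6}$$

*Reuse of the data.* The variable $Z_g$ is a sum of terms in $[-r,r]$, each depending on one column. Under Assumption 1(a), replacing a row changes it by at most $4Kr$. Under Assumption 1(b), the terms are independent. By McDiarmid's or Hoeffding's inequality, $Z_g$ is sub-Gaussian with variance proxy $4NK^2r^2$. Hence
$$\mathbb E\max_{g\in\mathcal N}|Z_g-\mathbb EZ_g|\le BK\sqrt{n/N}.\tag{7}$$

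*Conclusion.* On $\Omega$, the quantity $V_T+\sum_{l\notin T}\mathbb E[\eta^l(X)-p_0]-\mathcal S(\hat f)$ equals $V_T-Z_{\tilde\mu}$. It is always at most $3K$. Apply (6) at $g=\tilde\mu$, then (4) and (7), and note that $r\sqrt{BKLn}\le BK\sqrt{n/N}$. Averaging over the design and the dictionary ends the proof. □

*Proof of Theorem 1.* Let $n=\lceil\sqrt N\rceil$, and draw independent copies $z_1,\dots,z_n$ of the vector of Lemma 2. Put
$$\varphi_j=\frac{\operatorname{Re}Q_{z_j}}{a(z_j)}\ \text{ on }\mathcal Y,\qquad q=\frac{q_0}2+\frac1{2n}\sum_j\frac{|Q_{z_j}|}{a(z_j)}.$$
Let $\mathcal C=\{\sum_j\alpha_j\varphi_j:0\le\alpha_j\le\rho\}$ with $\rho=N^C$. Since $|\varphi_j|\le2nq$, the combinations whose coefficients are multiples of $1/(2n^2)$ form a suitable net $\mathcal N$.

Let $\omega_j$ be the value of $\sum_{l\in T}\omega_{W^l}$ on the $j$th draw, and let $\alpha_j^*=\omega_ja(z_j)/n$. By Lemma 2, $\sum_j\alpha_j^*\varphi_j$ is an average of $n$ independent functions with mean $\mu$ on $\mathcal Y$. Moreover,
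$$\mathbb E\Big\|\mu-\sum_j\alpha_j^*\varphi_j\Big\|_{q_0}^2\le\frac{BL^2}n,\qquad\mathbb E\sum_j\alpha_j^*\le BL .$$
If the exponent of $\rho$ is large enough, all $\alpha_j^*$ are at most $\rho$ with probability at least $1-1/N$. Since $\|\cdot\|_q^2\le2\|\cdot\|_{q_0}^2$, Proposition 2 gives
$$V-\mathbb E\mathcal S(\hat f)\le BKN^{-1/4}.\tag{8}$$

It remains to bound the running time. Each $|Q_{z_j}|/a(z_j)$ is a product probability, so $q$ can be evaluated and sampled. The Gram entries $\sum_{y\in\mathcal Y}\varphi_j\varphi_k/q$ are expectations under $q$ of variables bounded by $4n^2$. Polynomially many draws estimate all of them within $(n\rho)^{-2}$, with probability at least $1-1/N$.

The estimated criterion of Step 1 is then a convex quadratic function on a box, uniformly within $1$ of the true one. Minimizing it to accuracy $1$ gives a point within $\sqrt3$ of $\bar\mu$, and rounding to $\mathcal N$ adds at most $1$. Step 2 takes $N$ projected subgradient steps for each observed column. □

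*Proof of the upper bound in Theorem 4.* Let $H$ be the span of the functions $y\mapsto\prod_{i:y_i=1}\langle W,X_i\rangle$ on $\mathcal Y$, for $W\in\mathbb R^D$. Expanding in monomials of $W$ shows that $\dim H\le(\Lambda+1)^D$. For $l\in T$, the function
$$y\mapsto Q_l(0)\prod_{i:y_i=1}\eta^l(X_i)=Q_l(y)\prod_{i:y_i=1}\big(1-\eta^l(X_i)\big)$$
belongs to $H$ and lies between $(1-\Lambda r)Q_l$ and $Q_l$.

Take $q=q_0$, and let $\mathcal C$ be the ball of radius $N^C$ in $H$. A volume argument provides the net. We get $\operatorname{dist}_q(\mu,\mathcal C)\le\Lambda r\|\mu\|_q\le BL/N$, and Proposition 2 applies. □

### A.3 Comparison with all procedures

*Proof of Theorem 3.* Let $\pi$ be a uniform permutation of $T$, fixing the other labels. By (8), it suffices to show that every procedure $\hat g$ has expected score at most $V+BK/\sqrt N$ under $\mathbb P_\pi$, on average over $\pi$. Labels outside $T$ contribute at most their term in $V$. We may assume $t=|T|\ge1$.

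Draw $N$ further observations from $\mathbb P_\pi$, with features $X_i'$, and condition on all $2N$ features. For $l\in T$, let $Z_l$ and $Z_l'$ be the training and test columns. The other columns and the randomness of $\hat g$ are independent of $(\pi,Z,Z')$, so we condition on them too. In the next paragraph, $Q_l$ denotes the law of a column of length $2N$.

*Approximate independence.* Let $\mathbb M$ be the law of $(Z_l,Z_l')_{l\in T}$, and let $\bar Q=t^{-1}\sum_{l\in T}Q_l$. We follow Han and Niles-Weed [2024]. Expanding the square gives
$$1+\chi^2(\mathbb M\,\|\,\bar Q^{\otimes t})=\frac{t^t}{t!}\operatorname{per}A,\qquad A_{jk}=\frac1t\sum_y\frac{Q_j(y)Q_k(y)}{\bar Q(y)} .$$
The matrix $A$ is positive semidefinite and doubly stochastic, so its eigenvalues $\kappa_j$ lie in $[0,1]$. Lemma 1 with $k=\lceil12Nr\rceil$, together with (1), gives
$$\operatorname{Tr}A\le\sum_y\max_{l\in T}Q_l(y)\le e^{C\sqrt k}+L2^{-k}\le B.$$

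Let $\zeta$ be a circular complex Gaussian vector with covariance $A$. Wick's formula states that $\operatorname{per}A=\mathbb E\prod_j|\zeta_j|^2$. With $s=t/(t+1)$, the arithmetic–geometric mean inequality gives
$$\frac{t^t}{t!}\operatorname{per}A\le\frac{\mathbb E\|\zeta\|^{2t}}{t!}\le s^{-t}\,\mathbb Ee^{s\|\zeta\|^2}=s^{-t}\prod_j\frac1{1-s\kappa_j}\le e\,(t+1)^{\operatorname{Tr}A}.$$
The last step uses $1-s\kappa\ge(1-s)^\kappa$. Hence $\operatorname{KL}(\mathbb M\,\|\,\bar Q^{\otimes t})\le B$.

*Prediction.* Let $\nu_l$ be the law of $Z_l'$ given all of $Z$, and let $\bar\nu_l$ be its law given $Z_l$ alone. Put $I_l=\mathbb E\operatorname{KL}(\nu_l\|\bar\nu_l)$. The chain rule and the superadditivity of divergence with respect to a product measure give $\sum_lI_l\le B$.

The expected score of label $l$ is the expectation of $N^{-1}\sum_i\hat g^l(X_i')(Z'_{l,i}-p_0)$. Replacing $\nu_l$ by $\bar\nu_l$ changes it by at most
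$$\frac1N\,\mathbb E\sum_y|y|\,|\nu_l(y)-\bar\nu_l(y)|\le\frac2N\sqrt{\mathbb E|Z_l'|^2}\,\sqrt{I_l}\le3r\sqrt{I_l}.$$
Here we used Cauchy–Schwarz, the bound $\sum(\sqrt{\nu_l}-\sqrt{\bar\nu_l})^2\le\operatorname{KL}(\nu_l\|\bar\nu_l)$, and $\mathbb E|Z_l'|^2\le2(Nr)^2$. The total change is at most $3r\sqrt{LB}\le BK/\sqrt N$.

Under $\bar\nu_l$, the mean of $Z'_{l,i}$ is $\langle v_{Z_l},X_i'\rangle$. Also $Z_l$ has law $\mu/t$, whatever the test features. After the replacement, and on average over the features, the score on $T$ is thus at most $\mathbb EV_T$. This proves the inequality of the theorem.

A symmetric procedure has the same expected risk under every $\mathbb P_\pi$, which gives the last assertion. □

### A.4 Binary Relevance and lower bounds

*Upper bound in Proposition 1.* Let $r_0=4R^2p_0$. If $|y^l|\ge4Rm$, set $\hat f^l\equiv1$. Otherwise, threshold at $p_0$ the least squares estimator $\hat W^l$ over the ball of radius $r_0$. The count $|y^l|$ is binomial with parameters $N$ and $\bar\eta_l=\mathbb E\eta^l(X)$.

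Suppose $\|W^l\|>r_0$. Then the Bayes rule is $1$ and $N\bar\eta_l\ge8Rm$. By Chebyshev's inequality, least squares is used with probability at most $4/(N\bar\eta_l)$, at a cost of at most $\bar\eta_l$. The excess risk is at most $4/N=2p_0/m$.

Suppose $\|W^l\|\le r_0$. The constant rule can be wrong only if $\|W^l\|\le Rp_0$. It is then used with probability at most $1/m$, at a cost of at most $p_0$. For least squares, comparison with $W^l$ gives
$$\frac1N\sum_i\langle\hat W^l-W^l,X_i\rangle^2\le4r_0\Big\|\frac1N\sum_i\big(Y_i^l-\eta^l(X_i)\big)X_i\Big\|,$$
and the last norm has mean at most $\sqrt{r_0/N}$. By (5), the expected cost of this branch is at most
$$\mathbb E\int|\langle\hat W^l-W^l,x\rangle|\,d\mathbb P_X\le2r_0(Nr_0)^{-1/4}+\frac{4r_0}{\sqrt N}\le Cp_0m^{-1/4}.$$
Sum over the labels and use $Lp_0=2K$. □

Since $\mathcal R^{\rm or}\ge\mathcal R^*$, this and Theorem 1 give the upper bound of Theorem 2. For $m>\log^2N$, the bound $K\varepsilon_N$ is trivial.

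*A common construction for the lower bounds.* Form $M=\lfloor L/(4K)\rfloor$ disjoint groups of $K$ labels, so that $1/4\le Mp_0\le1/2$ and $M\le N$. The other labels are never active. Let $X$ be uniform on the points $x_j=(e_0+e_j)/\sqrt2$, for $1\le j\le d$, and let $\beta\le1/(2\sqrt d)$.

Fix signs $\theta_{gj}\in\{\pm1\}$. Given $X=x_j$, the active set is group $g$ with probability $p_0(1+\beta\theta_{gj})$. It is empty with the remaining probability, which is at least $1/4$. Assumption 1(a) holds. Assumption 2 holds with $R=4$, since a label of group $g$ has parameter $\sqrt2p_0(e_0+\beta\sum_j\theta_{gj}e_j)$.

Under **prior I**, all signs are independent and uniform. Under **prior II**, all groups share one uniform sign vector. In both cases the average Bayes score is
$$S^*=KMp_0\beta/2\ge K\beta/8.$$

A label $l$ of group $g$ has score $(p_0\beta/d)\sum_j\theta_{gj}\hat f^l(x_j)$. Let $\tau$ bound the total variation distance between the laws of the sample when one free sign is flipped. Then $\mathbb E[\theta_{gj}\hat f^l(x_j)]\le\tau/2$, so every procedure has average score at most $\tau S^*$.

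For one observation, the $\chi^2$ divergence caused by a flip is at most $\beta^2(8p_0+16p_0^2)/d$ under prior I. Under prior II, it is at most $\beta^2(8Mp_0+16M^2p_0^2)/d$. Pinsker's inequality gives
$$\tau^2\le16m\beta^2/d\ \text{ under prior I},\qquad\tau^2\le4N\beta^2/d\ \text{ under prior II}.\tag{9}$$
Finally, a label in a group has an empty column with probability at most $(1-p_0/2)^N\le e^{-m}$.

*Lower bound in Proposition 1.* Use prior I with
$$d=\lceil8\sqrt m\rceil,\qquad\beta=1/(2\sqrt d).\tag{10}$$
Then $\tau\le1/4$, and the average excess risk is at least $3S^*/4\ge cKm^{-1/4}$. □

*Lower bounds in Theorems 2 and 4.* Under prior II, the oracle can apply the common Bayes rule to nonempty columns and predict zero for empty ones. Its average score is at least $(1-e^{-1})S^*$. The average regret is therefore at least $S^*/3$ whenever $\tau\le1/4$. We use this three times.

- With $d=\lceil4\sqrt N\rceil$ and $\beta=1/(2\sqrt d)$, we get $\mathfrak M\ge cKN^{-1/4}$.
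- With $d=1$ and $\beta=1/(8\sqrt N)$, we get the bound $cK/\sqrt N$ needed for Theorem 4.
- A fixed BR procedure sees only one column at a time, so the first bound in (9) applies to it. With (10), its regret is at least $cKm^{-1/4}$.

Now let $m\ge C\log^2N$, and use prior I with (10). Consider the following base learner, which knows $\theta$. It predicts zero for an empty column. Otherwise it selects a group by maximum likelihood and applies the Bayes rule of that group.

Two sign vectors differ in at least $d/4$ coordinates, except with probability $e^{-d/8}$. When they do, the Hellinger affinity between the corresponding laws of $(X,Y^l)$ is at most $1-p_0\beta^2/8$, because $\sqrt{1+\beta}-\sqrt{1-\beta}\ge\beta$. Maximum likelihood then prefers the wrong group with probability at most $e^{-Np_0\beta^2/8}=e^{-m/(16d)}$.

On average over $\theta$, the base learner thus fails on a given label with probability at most
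$$N\big(e^{-d/8}+e^{-m/(16d)}\big)+e^{-m}\le2Ne^{-c\sqrt m}+e^{-m}\le\frac18 .$$
A failure costs at most $p_0\beta$, so the oracle has average score at least $3S^*/4$. Every procedure has average score at most $S^*/4$. Hence $\mathfrak M\ge S^*/2\ge cKm^{-1/4}$. □

*Example for Remark 1.* Take $K=N$ and $L=N^2$, so that $m=1$, and use prior I with (10). Give the $M\le K/4$ groups distinct sizes between $K/2$ and $K$. The average Bayes score $S^*$ is still at least $cK$, and every procedure still has average score at most $S^*/4$.

A symmetric procedure that knows $\theta$ can read the group of a label from the size of any row in which it is active. Its average score is at least $(1-e^{-1})S^*$. No procedure is therefore within $o(K)$ of all symmetric procedures under Assumption 1(a). □
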